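# THE EPIGRAPHICAL DISTANCE IN CONVEX HOMOGENIZATION: RATES WITHOUT ELLIPTICITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** On the torus, under a fixed bounded convex constraint on the gradient, a scalar integral functional with a bounded, convex, $\varepsilon$-periodic integrand lies within $L^2$ epi-distance $C\varepsilon\log^6(1/\varepsilon)$ of its homogenized limit. Neither smoothness nor strict convexity is assumed. The power of $\varepsilon$ is optimal, whereas for systems in dimension at least two the optimal power is $1/2$. For unconstrained scalar integrands of growth $q\ge1$, the rate $\varepsilon\log^6(1/\varepsilon)$ holds for the Moreau-Yosida approximates at Lipschitz data.

## 1. PRELIMINARIES

Attouch and Wets [3] introduced the epi-distance in order to attach rates to variational convergence. They also showed that a compact embedding turns Mosco-convergence of equi-coercive convex functions into convergence for this distance [3, Theorem 4.7]. That argument yields no rate. Here we look for the rate in a basic example of variational convergence, the periodic homogenization of a convex integral.

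The qualitative theory needs only convexity and growth conditions [2, 7, 12, 15]. The quantitative theory has relied on more structure. Operator estimates of order $\varepsilon$ are known for linear elliptic equations [4, 18], and rates for nonlinear problems, including random ones, are known under uniform convexity or strong monotonicity [1, 10]. In another direction, Burago's theorem on periodic metrics [5] gives the rate $\varepsilon$ for convex Hamilton-Jacobi equations [17], by a method that operates on curves. For a general convex integrand, the correctors may be nonunique or discontinuous in the slope, and the limit problem has no estimate for second derivatives. We know of no earlier sharp exponent in that generality.

Our main result is Theorem 6.3. For scalar functions on the torus, with a bounded integrand and the gradient confined to a fixed convex body, the epi-distance to the homogenized functional is at most $C\varepsilon\log^6(1/\varepsilon)$. Theorem 6.5 gives the same rate, with no constraint, for the Moreau-Yosida approximates at Lipschitz data. It covers, for example, the integrands $a(y)|\xi|^q$ with $a$ measurable between positive constants, including the total variation case $q=1$.

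In §2 we show that for systems the rate is exactly $\sqrt\varepsilon$, so that any improvement must use the order of the real line. In §3 a function is approximated, outside small sets, by envelopes of translates of one concave or convex function. These envelopes are assembled in §4 into a smooth min-max of affine functions. In §5 the affine functions are replaced by corrected ones, and the change of energy is estimated one scale at a time. §6 derives the Kenmochi conditions and the main results.

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $X=L^2(\mathbb T;\mathbb R^N)$, with norm $\|\cdot\|$. Throughout, $1/\varepsilon\ge3$ is an integer, $L:=\log(1/\varepsilon)$, and $\mathbb B$ is a closed unit ball. The integrand $f:\mathbb T\times\mathbb R^{N\times d}\to[0,\infty]$ is Borel, and $f(y,\cdot)$ is convex and lower semicontinuous. Set
$$\bar f(p):=\inf_{\chi\in W^{1,1}(\mathbb T;\mathbb R^N)}\int_{\mathbb T}f(y,p+\nabla\chi)\,dy,$$
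$$F_\varepsilon(v):=\int_{\mathbb T}f(x/\varepsilon,\nabla v)\,dx,\qquad F_0(v):=\int_{\mathbb T}\bar f(\nabla v)\,dx,$$
with the value $\infty$ if $v\in X\setminus W^{1,1}$.

**Definition 1.1.** For functions $F,G$ on $X$, $\operatorname{haus}(F,G)$ is the Hausdorff distance between their epigraphs, for the norm $\max(\|v\|,|\alpha|)$ on $X\times\mathbb R$.

This quantity dominates all the $\rho$-epi-distances $\operatorname{haus}_\rho(F,G)$ of [3]. It is at most $\eta$ when the following *Kenmochi conditions* hold (cf. [3, §2]): for every $u\in\operatorname{dom}F$ there is $v$ with $\|v-u\|\le\eta$ and $G(v)\le F(u)+\eta$, and likewise with $F$ and $G$ exchanged.

Let $K\ge1$, and let $P$ be a compact convex set with $K^{-1}\mathbb B\subset P\subset K\mathbb B$. We write $\operatorname{Lip}_P$ for the Lipschitz functions on $\mathbb T$ whose gradient lies in $P$ almost everywhere. Two classes of integrands will be considered:

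$(\mathrm C)$ $\ \operatorname{dom}f(y,\cdot)=P$ for all $y$, and $f\le K$ on $\mathbb T\times P$;

$(\mathrm G_q)$ $\ K^{-1}|\xi|^q-K\le f(y,\xi)\le K(1+|\xi|^q)$.

Under (C), $\operatorname{dom}\bar f=P$. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d,N,K$.

It is convenient to give the fast variable an independent role, as in the unfolding and shift methods [8, 18]. For functions $V(x,y)$ on $\mathbb T\times\mathbb T$, put
$$D:=\nabla_x+\varepsilon^{-1}\nabla_y,\qquad \mathcal F(V):=\iint f(y,DV)\,dx\,dy .$$

**Lemma 1.2.** (a) *Let $v\in W^{1,1}\cap X$ and $\omega(s)=\prod_i(1-|s_i|)_+$. Then*
$$V(x,y):=\sum_{k\in\mathbb Z^d}v(\varepsilon(y+k))\,\omega(y+k-x/\varepsilon)$$
*satisfies $\mathcal F(V)\le F_\varepsilon(v)$. Each $\partial V/\partial x_i$ is a convex combination of values of $(v(\cdot+\varepsilon e_i)-v)/\varepsilon$. If $v\in\operatorname{Lip}_P$, then $|V(x,y)-v(x)|\le C\varepsilon$.*

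(b) *Let $U\in W^{1,1}\cap L^\infty(\mathbb T\times\mathbb T)$. Then $v(x):=\int_{[0,1]^d}U(x+\varepsilon s,x/\varepsilon)\,ds$ satisfies $F_\varepsilon(v)\le\mathcal F(U)$. For $u\in\operatorname{Lip}_P$ one has $\|v-u\|_\infty\le\|U-u\|_\infty+C\varepsilon$.*

*Proof.* In (a), the weights sum to one and are annihilated by $D$. Apply Jensen's inequality and integrate first in $x$. The other assertions are properties of multilinear interpolation. In (b), $\nabla v(x)=\int DU(x+\varepsilon s,x/\varepsilon)\,ds$. The map $(x,s)\mapsto(x+\varepsilon s,x/\varepsilon)$ carries Lebesgue measure to Lebesgue measure on $\mathbb T\times\mathbb T$, and Jensen's inequality applies again. □

In the scalar case, both classes will be reduced to the following hypothesis.

$(\mathrm H)$ $\ N=1$, $f(y,\xi)\ge K^{-1}|\xi|-K$, and $f\le K$ on $\mathbb T\times P$. Moreover, $(\mathrm G_q)$ holds for some $q>1$, with some constant in place of $K$.

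Neither this last constant nor $q$ will enter the estimates.

**Lemma 1.3.** *Assume* (H). *There are $K_1=K_1(d,K)\ge1$ and a bounded measurable family $(\chi_p,\sigma_p)\in W^{1,q}(\mathbb T)\times L^{q'}(\mathbb T;\mathbb R^d)$, $p\in P$, such that, with $\xi_p:=p+\nabla\chi_p$,*
$$\sigma_p(y)\in\partial f(y,\xi_p(y)),\quad \operatorname{div}\sigma_p=0,\quad \int f(y,\xi_p)\,dy=\bar f(p),\quad \|\chi_p\|_\infty\le K_1 .$$

*Proof.* The cell problem has minimizers of mean zero, and the optimality condition supplies $\sigma_p$. These pairs form a bounded multifunction of $p$ with closed graph, which has a measurable selection.

For the uniform bound we use Stampacchia's truncation. Normalize a minimizer $\chi$ to have median zero. For $s\ge0$ let $A_s=\{\chi>s\}$ and $m(s)=\int(\chi-s)_+$. Comparison with $\min(\chi,s)$ gives $\int_{A_s}|\nabla\chi|\le C|A_s|$. By the Sobolev-Poincaré inequality,
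$$m(s)\le C|A_s|^{1+1/d}=C(-m'(s))^{1+1/d}.$$
Since $m(0)\le C$, $m$ vanishes for $s\ge C$. The lower bound is symmetric. □

Define
$$g_p:=f(\cdot,\xi_p),\qquad B_{p,p'}:=g_p-g_{p'}-\sigma_{p'}\cdot(\xi_p-\xi_{p'}),$$
$$\Delta_{p,p'}:=B_{p,p'}+B_{p',p}=(\sigma_p-\sigma_{p'})\cdot(\xi_p-\xi_{p'}).$$
These functions of $y$ are nonnegative. Bars denote means over $\mathbb T$. Since the fluxes are divergence free,
$$\bar g_p=\bar f(p),\quad \bar B_{p,p'}=\bar f(p)-\bar f(p')-\bar\sigma_{p'}\cdot(p-p'),\quad \bar\Delta_{p,p'}=(\bar\sigma_p-\bar\sigma_{p'})\cdot(p-p').\tag{1.1}$$
In particular, $\bar\sigma_p=\nabla\bar f(p)$ for almost every $p\in P$.

## 2. THE RATE FOR SYSTEMS

Mollification alone gives the exponent $1/2$.

**Proposition 2.1.** *Under* (C), *for all $d$ and $N$, $\operatorname{haus}(F_\varepsilon,F_0)\le C\sqrt\varepsilon$.*

*Proof.* By convexity,
$$f\big(y,(\xi+\zeta)/(1+s)\big)\le f(y,\xi)+Ks\qquad\text{if }|\zeta|\le s/K.\tag{2.1}$$
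Let $\omega_r$ be a standard mollifier of radius $r=\sqrt\varepsilon$, and let $s=C\varepsilon/r$. It suffices to verify the Kenmochi conditions for functions of mean zero.

Given $u\in\operatorname{Lip}_P$, choose measurably a mean-zero minimizer $\chi(x,\cdot)$ of the cell problem with slope $\nabla u(x)$. It is $2K$-Lipschitz, hence bounded. Let $U$ be the convolution in $x$ of $u+\varepsilon\chi$ with $\omega_r$. Then
$$DU=\omega_r*(\nabla u+\nabla_y\chi)+O(\varepsilon/r).$$
By (2.1), $\mathcal F(U/(1+s))\le F_0(u)+Ks$. Also $|U/(1+s)-u|\le C\sqrt\varepsilon$, and Lemma 1.2(b) applies.

Given $v\in\operatorname{Lip}_P$, take $V$ from Lemma 1.2(a). Put $V_r=\omega_r*V$, with convolution in $x$, and $u=\omega_r*v$. Then $\nabla u+\varepsilon^{-1}\nabla_yV_r=DV_r+O(\varepsilon/r)$. The definition of $\bar f$ and (2.1) give
$$F_0(u/(1+s))\le\mathcal F(V_r)+Ks\le F_\varepsilon(v)+Ks,$$
while $|u/(1+s)-v|\le C\sqrt\varepsilon$. □

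For systems this cannot be improved. The obstruction is the bending energy of thin layers, a mechanism familiar from elasticity [14].

**Example 2.2.** Let $d=N=2$, $P=2\mathbb B$, and write $\xi_{ij}=\partial_jv_i$. On $P$, put
$$f(y,\xi)=\mathbf 1_{[0,1/2]}(y_2)\,\big(|\xi_{11}|+|\xi_{12}+\xi_{21}|\big).$$
Choose $\kappa\in2\pi\mathbb N$ comparable to $\varepsilon^{-1/2}$, and let $u=(0,\kappa^{-1}\sin\kappa x_1)$. Then $F_0(u)=0$. Indeed, a slope $\xi_{21}=s\in[-1,1]$ is compensated by a corrector with $\partial_2\chi_1=-s$ on the layer and $\partial_2\chi_1=s$ off it.

Let $\zeta\ge0$ be a nonzero smooth periodic function supported in $(0,1/2)$ modulo $1$. For Lipschitz $v$, with $\zeta$ and $\zeta'$ evaluated at $x_2/\varepsilon$, integration by parts gives
$$\int\Big[-\zeta'\sin(\kappa x_1)\,\partial_1v_1+\varepsilon\kappa\,\zeta\cos(\kappa x_1)(\partial_2v_1+\partial_1v_2)\Big]=\varepsilon\kappa^2\int\zeta\sin(\kappa x_1)\,v_2 .$$
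The left side is at most $CF_\varepsilon(v)$, and the right side is at least $c\sqrt\varepsilon-C\|v-u\|$. Hence $\operatorname{haus}_1(F_\varepsilon,F_0)\ge c\sqrt\varepsilon$. Inactive variables extend the example to all $d,N\ge2$. □

**Example 2.3.** For $N=1$ the rate cannot be better than $\varepsilon$. Let $\psi\in\operatorname{Lip}_P$ be smooth and nonconstant, and put $f(y,\xi)=|\xi-\nabla\psi(y)|$ on $P$. Then $F_0(0)=0$. Testing against $\nabla\psi(x/\varepsilon)$ gives $F_\varepsilon(v)\ge c-C\|v\|/\varepsilon$, with constants depending on $\psi$. Thus $\operatorname{haus}_1(F_\varepsilon,F_0)\ge c\varepsilon$. □

## 3. APPROXIMATION BY ENVELOPES

*From here through Theorem 6.2 we assume* (H), *and that $\varepsilon$ is smaller than a constant depending only on $d$ and $K$.*

Choose $\varphi\in C^\infty(\mathbb R^d)$ with $|\varphi-\bar f|\le\varepsilon$ on $P$, and with Hessian lying between two positive multiples of the identity. For instance, mollify a Lipschitz convex extension of $\bar f|_P$ and add a small quadratic. The bounds on the Hessian are used only qualitatively. Put
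$$\Phi(u):=\int_{\mathbb T}\varphi(\nabla u),\qquad Au:=-\operatorname{div}\nabla\varphi(\nabla u).$$
Let $s_P$ be the support function of $P$. A function $u$ on $\mathbb T$ belongs to $\operatorname{Lip}_P$ exactly when $u(\cdot+k)\le u+s_P(k)$ for all $k\in\mathbb R^d$.

**Lemma 3.1.** *Let $\beta$ be smooth, with $\beta(0)=0$ and $\beta'$ positive and bounded. For Lipschitz $w$, the equation $Au+\beta(u-w)=0$ has a unique solution $u\in C^2(\mathbb T)$. The map $w\mapsto u$ commutes with translations, is nonexpansive in $L^\infty$, and preserves $\operatorname{Lip}_P$.*

*Proof.* The direct method gives a weak solution. Testing the difference of two equations with the positive part of the difference of the solutions shows that $w\mapsto u$ is well defined and order preserving. It commutes with translations and with the addition of constants, which gives the last two properties. In particular $u$ is Lipschitz. The De Giorgi-Nash and Schauder estimates [11] then give $u\in C^2$. □

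For $t>0$, set
$$W_t(x):=\min_{p\in P}\,[p\cdot x+t\varphi(p)].$$
A *lower $t$-envelope* and an *upper $t$-envelope* are, respectively, functions of the form
$$x\mapsto\sup_{z\in\mathbb R^d}[a(z)+W_t(x-z)],\qquad x\mapsto\inf_{z\in\mathbb R^d}[a(z)-W_t(z-x)],$$
with $a\in\operatorname{Lip}_P$. The next result replaces the missing estimate for second derivatives. Its proof uses the contact-set form of the Alexandrov-Bakelman-Pucci method [6, 16], with the conjugate of $\varphi$ in place of a paraboloid.

**Proposition 3.2.** *Let $u\in C^2\cap\operatorname{Lip}_P$ and $t>0$.*

(a) *There is a lower $t$-envelope $e$ with $\big|\{|e-u|>\varepsilon\}\big|\le5t^2\|Au\|^2$.*

(b) *There is a lower $t$-envelope $e$ with $\|e-u\|_\infty\le(K+1)t$.*

*The same statements hold for upper envelopes.*

*Proof.* The transformation $u\mapsto-u(-\,\cdot)$ preserves $\operatorname{Lip}_P$ and $\|Au\|$, and exchanges the two kinds of envelope. We therefore treat lower ones. For (b), take $a=u$ and use $W_t(0)\ge-t$ and $W_t(x)\le-s_P(-x)+(K+1)t$.

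For (a), let $v\in C^2\cap\operatorname{Lip}_P$ solve
$$Av+t^{-1}\tanh((v-u)/\varepsilon)=0 .$$
Then $|tAv|\le1$. Monotonicity of $\nabla\varphi$ gives $\langle Av-Au,\tanh((v-u)/\varepsilon)\rangle\ge0$, and hence $\|Av\|\le\|Au\|$. By Chebyshev's inequality,
$$\big|\{|v-u|>\varepsilon\}\big|\le2t^2\|Au\|^2.\tag{3.1}$$

Let $\widehat W(x)=-t\varphi^*(-x/t)$. This is the function obtained by minimizing over $\mathbb R^d$, instead of $P$, in the definition of $W_t$. By Fenchel duality, $W_t(x)=\sup_k[\widehat W(x+k)-s_P(k)]$. Put
$$a(z):=\min_x\,[v(x)-\widehat W(x-z)].$$
Then $a\in\operatorname{Lip}_P$; let $e$ be the corresponding lower envelope. Since
$$a(z)+\widehat W(x+k-z)\le v(x+k)\le v(x)+s_P(k),$$
we have $e\le v$. Let $\Gamma\subset\mathbb T$ be the closed set of points at which the minimum defining some $a(z)$ is attained. As $\widehat W\le W_t$, we have $e=v$ on $\Gamma$.

At such a point $x$, the first-order condition is
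$$z=Z(x):=x+t\nabla\varphi(\nabla v(x)).$$
The second-order condition says that $\nabla Z=I+t\varphi''(\nabla v)\nabla^2v$ is similar to a nonnegative symmetric matrix. Hence, on $\Gamma$,
$$0\le\det\nabla Z\le\exp(-tAv)\le1-tAv+t^2(Av)^2.$$
The map $Z$ sends $\Gamma$ onto $\mathbb T$. The area formula and $\int_{\mathbb T}Av=0$ give
$$|\mathbb T\setminus\Gamma|\le t\int_{\mathbb T\setminus\Gamma}Av+t^2\|Av\|^2\le t\|Au\|\,|\mathbb T\setminus\Gamma|^{1/2}+t^2\|Au\|^2 .$$
Thus $|\mathbb T\setminus\Gamma|\le3t^2\|Au\|^2$. Together with (3.1), this proves (a). □

## 4. SMOOTH SELECTORS

An envelope is a min-max of affine functions. In the scalar case one can form the same min-max with the corrected affine functions, and no interpolation layer is needed. Lattice operations on such functions are familiar from Moser's theory [13]. We smooth these operations so that the weight given to each slope varies by a controlled factor.

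**Definition 4.1.** Fix $T>0$. A *selector* of temperature $T$ and depth one is a function on $L^\infty(P)$ of the form
$$\Psi(b)=\pm T\log\Big(\frac1{|P|}\int_Pe^{\pm(b(p)+b_0(p))/T}\,dp\Big),\qquad b_0\in L^\infty(P).$$
If $(\Psi_i)$ is a countable family of selectors of temperature $T$ and depth at most $n-1$, then
$$\Psi=\pm T\log\sum_ie^{\pm\Psi_i/T}$$
is a selector of depth at most $n$, provided the sum converges. The signs $+$ and $-$ give the *soft maximum* and the *soft minimum*.

Selectors are 1-Lipschitz on $L^\infty(P)$, so convergence at one point implies convergence everywhere. To the formula defining $\Psi$, and to each $b$, we attach a probability $\pi=\pi^b$ on $P$ and two nonnegative measures $\mu_\pm=\mu_\pm^b$ on $P\times P$.

For a soft maximum of depth one, $\pi$ has density proportional to the integrand, $\mu_+=\frac12\pi\otimes\pi$, and $\mu_-=0$. For the soft maximum of a family, with $\alpha_i=e^{(\Psi_i-\Psi)/T}$,
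$$\pi=\sum\alpha_i\pi_i,\qquad \mu_+=\tfrac12\pi\otimes\pi+\sum\alpha_i\mu_{i,+},\qquad \mu_-=\sum\alpha_i\big(\mu_{i,-}+\tfrac12\pi_i\otimes\pi_i\big).\tag{4.1}$$
For soft minima, take $\alpha_i=e^{(\Psi-\Psi_i)/T}$ and exchange the subscripts $+$ and $-$. All these measures are absolutely continuous. We write $\mu[G]$ for $\int G\,d\mu$.

**Lemma 4.2.** *A selector of depth at most $n$ is smooth, and*
$$\Psi'(b)b_1=\pi^b[b_1],\qquad T\Psi''(b)(b_1,b_2)=(\mu^b_+-\mu^b_-)\big[(b_1(p)-b_1(p'))(b_2(p)-b_2(p'))\big].$$
*If $\|b-b'\|_\infty\le r$, then $\pi^{b'}\le e^{2nr/T}\pi^b$ and $\mu_\pm^{b'}\le e^{4nr/T}\mu_\pm^b$.*

*Proof.* Use induction on the depth. The derivatives of each order are bounded in terms of $n$ and $T$, so the sums can be differentiated term by term. For a soft maximum,
$$T\Psi''=\sum\alpha_iT\Psi_i''+\operatorname{Cov}_\pi-\sum\alpha_i\operatorname{Cov}_{\pi_i},$$
which corresponds to (4.1). For a soft minimum the covariance terms change sign. Finally, each weight $\alpha_i$, and each density of depth one, changes by a factor of at most $e^{2r/T}$. □

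Let $b_x(p):=p\cdot x$. A selector is *periodic* if its value and its measures are unchanged when $b_k$, $k\in\mathbb Z^d$, is added to $b$. Write $\pi^x,\mu^x_\pm$ for the measures at $b_x$, and set
$$\bar\tau(x):=\pi^x[\bar\sigma],\qquad h(x):=\tfrac12(\pi^x\otimes\pi^x)[\bar\Delta],\qquad h_\pm(x):=\mu^x_\pm[\bar\Delta].$$
By Lemma 4.2, $T\operatorname{div}\bar\tau=h_+-h_-$. A periodic selector therefore has a well-defined *cost*
$$\mathcal N(\Psi):=\int_{\mathbb T}h_+=\int_{\mathbb T}h_-\ \ge\int_{\mathbb T}h .\tag{4.2}$$

**Lemma 4.3.** *Let $0<t\le1$ and $\varepsilon\le T\le2$. For every lower $t$-envelope $e$ there is a periodic selector $S$ of temperature $T$ with*
$$|S(b_x)-e(x)|\le CTL\qquad\text{for all }x.$$
*It is the soft maximum of selectors of depth one, each of which satisfies $h_-=h\le dT/t$. For an upper envelope the same holds with a soft minimum and with $h_+$ in place of $h_-$.*

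*Proof.* The two cases are symmetric. Let the lower envelope $e$ be generated by $a$. Define $S$ as the soft maximum, over $z\in\varepsilon\mathbb Z^d$, of
$$S_z(b):=a(z)-T\log\Big(\frac1{|P|}\int_Pe^{-(b(p)-p\cdot z+t\bar f(p))/T}dp\Big).$$
Adding $b_k$, $k\in\mathbb Z^d$, permutes this family.

Fix $x,z$, and put $r=|x-z|$ and $\psi(p)=p\cdot(x-z)+t\bar f(p)$. Let $p_*$ minimize $\psi$ on $P$. The set $(1-\varepsilon)p_*+\varepsilon P$ has measure $\varepsilon^d|P|$, and on it $\psi\le\psi(p_*)+C\varepsilon(1+r)$. Hence
$$-\varepsilon\le S_z(b_x)-a(z)-W_t(x-z)\le dTL+C\varepsilon(1+r).$$
The function $z\mapsto a(z)+W_t(x-z)$ is $2K$-Lipschitz, so $S(b_x)\ge e(x)-C\varepsilon$. The same function is at most $e(x)+\min(0,C-r/K)$. Since $\varepsilon$ is small,
$$S_z(b_x)\le e(x)+CTL-c(r-C)_+ .$$
Summation over the lattice contributes a factor of at most $C\varepsilon^{-d}$. This proves convergence and the upper bound.

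Finally, the probability attached to $S_z$ at $b_x$ has density $\varrho$ proportional to $e^{-\psi/T}$. Let $\bar p\in P$ be its mean and $\mathbf n$ the outer normal of $P$. Integration by parts gives
$$h=\frac1t\int_P(p-\bar p)\cdot\nabla\psi\;\varrho\,dp=\frac Tt\Big(d-\int_{\partial P}(p-\bar p)\cdot\mathbf n\,\varrho\Big)\le\frac{dT}t,$$
because $P$ is convex. □

Let $m$ be the least integer with $2^{-2^m}\le\varepsilon$, and let $n:=2m+2$. Then
$$2^{-2^m}\ge\varepsilon^2,\qquad 4^m\le CL^2,\qquad n^2\le CL.$$

**Theorem 4.4.** *Let $u\in C^2\cap\operatorname{Lip}_P$, $\gamma:=1+\|Au\|$, and $\varepsilon\le T\le2$. There is a periodic selector $\Psi$ of temperature $T$ and depth at most $n$ such that*
$$\sup_x|\Psi(b_x)-u(x)|\le CnLT,\qquad \mathcal N(\Psi)\le CL^2\gamma T.$$

*Proof.* Put $t_k=2^{-2^k}/\gamma$, so that $t_k^2\gamma^2=\gamma t_{k+1}$. Apply Proposition 3.2(a) for $0\le k<m$, Proposition 3.2(b) for $k=m$, and then Lemma 4.3. We obtain selectors $S_k^-$ and $S_k^+$, coming from lower and upper $t_k$-envelopes, and sets $\Omega_k$ such that
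$$|S_k^\pm(b_x)-u(x)|\le C_0TL\quad(x\notin\Omega_k),\qquad|\Omega_k|\le10\gamma t_{k+1},\qquad\Omega_m=\emptyset .$$

Let $s=(2C_0+4)TL$ and $\Psi_0=S_0^-$. For $1\le k\le m$, define two periodic selectors:

- $\widetilde\Psi_k$ is the soft maximum of $\Psi_{k-1}$ and all the depth-one constituents of $S_k^-$, each lowered by $ks$;
- $\Psi_k$ is the soft minimum of $\widetilde\Psi_k$ and all the depth-one constituents of $S_k^+$, each raised by $ks$.

In the rest of the proof, selectors are evaluated at $b_x$. A soft extremum of two numbers differs from the extremum by at most $T$. Therefore
$$|\Psi_k-u|\le ks+(C_0+1)TL\qquad\text{outside }\Omega_k.$$
For $\Psi:=\Psi_m$ this is the first assertion.

Outside $\Omega_{k-1}\cup\Omega_k$ it follows that
$$S_k^--ks\le\Psi_{k-1}-2TL,\qquad S_k^++ks\ge\widetilde\Psi_k+2TL.$$
There, in each of the two operations, the new constituents have total weight at most $\varepsilon^2$. The integral of that weight over $\mathbb T$ is thus at most $20\gamma t_k+\varepsilon^2\le21\gamma t_k$.

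Compute the cost of $\widetilde\Psi_k$ by integrating $h_-$. By (4.1), (4.2) and Lemma 4.3,
$$\mathcal N(\widetilde\Psi_k)\le2\mathcal N(\Psi_{k-1})+\frac{2dT}{t_k}\cdot21\gamma t_k .$$
Integrating $h_+$ gives, in the same way, $\mathcal N(\Psi_k)\le2\mathcal N(\widetilde\Psi_k)+42d\gamma T$. Since $\mathcal N(\Psi_0)\le2dT/t_0=4d\gamma T$, we conclude that $\mathcal N(\Psi_m)\le C4^m\gamma T$. □

## 5. COMPARISON OF THE ENERGIES

Let $\Psi$ be a periodic selector. Put
$$b_{x,y}(p):=p\cdot x+\varepsilon\chi_p(y),$$
and let $\pi^{x,y},\mu_\pm^{x,y}$ be the measures at $b_{x,y}$. Define
$$U(x,y):=\Psi(b_{x,y}),\qquad\tau(x,y):=\pi^{x,y}[\sigma(y)],$$
$$E:=\iint\pi^{x,y}[g(y)]\,dx\,dy,\qquad\bar E:=\int\pi^x[\bar f]\,dx .$$

**Lemma 5.1.** *One has $U\in W^{1,q}\cap L^\infty$, $\tau\in L^{q'}$, and*
$$DU=\pi^{x,y}[\xi(y)],\qquad T\,D\cdot\tau=(\mu_+^{x,y}-\mu_-^{x,y})[\Delta(y)]\in L^1 .\tag{5.1}$$
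*Consequently $\mathcal F(U)\le E$, and every $V\in W^{1,q}\cap L^\infty$ satisfies*
$$\mathcal F(V)\ge E-\iint(V-U)\,D\cdot\tau-\iint(\pi\otimes\pi)[B].\tag{5.2}$$
*If $\widetilde U,\widetilde\pi,\widetilde E$ come from a second periodic selector, of any temperature, then*
$$\widetilde E-E=-\iint(\widetilde U-U)\,D\cdot\tau+\iint(\widetilde\pi\otimes\pi)[B]-\iint(\pi\otimes\pi)[B].\tag{5.3}$$
*In* (5.2) *and* (5.3) *the measures are taken at $b_{x,y}$.*

*Proof.* If $\chi_p$ and $\sigma_p$ are smooth in $y$, then (5.1) follows from Lemma 4.2, because $Db_{x,y}(p)=\xi_p(y)$ and $\operatorname{div}\sigma_p=0$.

In general, mollify both fields in $y$. This preserves the divergence condition and the bound $K_1$. For each $p$, the mollified fields converge in $W^{1,q}$ and $L^{q'}$, with bounds uniform in $p$. By Lemma 4.2, the associated measures have uniformly bounded densities with respect to $\pi^x$ and $\mu_\pm^x$. These densities converge almost everywhere. Dominated convergence gives (5.1) in the sense of distributions.

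Jensen's inequality gives $\mathcal F(U)\le E$. For (5.2), integrate
$$f(y,DV)\ge g_p+\sigma_p\cdot(DV-\xi_p)$$
against $\pi$, and note that $\pi[\sigma\cdot\xi]-\tau\cdot DU=(\pi\otimes\pi)[B]$. For (5.3), expanding the definition of $B$ gives
$$(\widetilde\pi\otimes\pi)[B]-(\pi\otimes\pi)[B]=\widetilde\pi[g]-\pi[g]-\tau\cdot D(\widetilde U-U).$$
In both cases it remains to integrate by parts. □

The same computations apply to $\bar f$, with zero correctors and fluxes $\bar\sigma_p$. We call the resulting formulas the *homogenized* (5.2) and (5.3).

A direct comparison of $E$ with $\bar E$ loses a term of order $\varepsilon/T$, which is useless at low temperature. Identity (5.3) avoids this loss. It expresses a difference of energies through $B$ and $\Delta$ alone, and these are nonnegative with known means.

**Theorem 5.2.** *Let $u\in C^2\cap\operatorname{Lip}_P$ and $\gamma=1+\|Au\|$.*

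(a) *There is $U\in W^{1,q}(\mathbb T\times\mathbb T)$ with $\|U-u\|_\infty\le C\varepsilon L^2$ and $\mathcal F(U)\le F_0(u)+C\gamma\varepsilon L^5$.*

(b) *Every $V\in W^{1,q}(\mathbb T\times\mathbb T)$ with $\|V-u\|_\infty\le\varepsilon L^2$ satisfies $\mathcal F(V)\ge F_0(u)-C\gamma\varepsilon L^5$.*

*Proof.* Let $T_j=2^j\cdot4nK_1\varepsilon$ for $0\le j\le J$, where $1\le T_J<2$. Then $J\le CL$. Apply Theorem 4.4 at each temperature $T_j$, and index the resulting objects by $j$. With $u_j(x)=\Psi_j(b_x)$,
$$\|u_j-u\|_\infty\le CnLT_j,\qquad\mathcal N_j\le CL^2\gamma T_j,\qquad\|U_j-u_j\|_\infty\le K_1\varepsilon .\tag{5.4}$$

Let $\mu$ stand for any of $\pi_j$, $\mu_{j,\pm}$, $\pi_j\otimes\pi_j$, $\pi_{j+1}\otimes\pi_j$. By Lemma 4.2, the density of $\mu^{x,y}$ with respect to $\mu^x$ lies between $\exp(-2^{-j})$ and $\exp(2^{-j})$. Thus, for every nonnegative function $G$ of $y$ and of the slopes,
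$$\Big|\int_{\mathbb T}\mu^{x,y}[G(y)]\,dy-\mu^x[\bar G]\Big|\le2^{1-j}\mu^x[\bar G].\tag{5.5}$$
Taking $G=\Delta$ and using (5.1) and (5.4), we get
$$\|\operatorname{div}\bar\tau_j\|_{L^1}+\|D\cdot\tau_j\|_{L^1}\le CL^2\gamma,\qquad\Big\|\int D\cdot\tau_j\,dy-\operatorname{div}\bar\tau_j\Big\|_{L^1}\le C2^{-j}L^2\gamma.\tag{5.6}$$

We first estimate $\bar E_j$. Since $\nabla u_j=\pi_j^x[p]\in P$, convexity gives
$$\bar E_j\ge\Phi(u_j)-\varepsilon\ge F_0(u)-\gamma\|u_j-u\|-2\varepsilon .$$
The homogenized (5.2), applied to $u$, gives
$$F_0(u)\ge\bar E_j-\|u-u_j\|_\infty\|\operatorname{div}\bar\tau_j\|_{L^1}-\mathcal N_j.$$
Hence
$$|\bar E_j-F_0(u)|\le CnL^3\gamma T_j.\tag{5.7}$$

The homogenized (5.3) reads
$$\bar E_{j+1}-\bar E_j=-\int(u_{j+1}-u_j)\operatorname{div}\bar\tau_j+R_j-H_j,\tag{5.8}$$
where
$$R_j=\int(\pi^x_{j+1}\otimes\pi^x_j)[\bar B]\,dx,\qquad H_j=\int(\pi^x_j\otimes\pi^x_j)[\bar B]\,dx\le\mathcal N_j.$$
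By (5.4), (5.6) and (5.7), it implies $R_j\le CnL^3\gamma T_j$.

Now subtract (5.8) from (5.3), written for $\Psi_j$ and $\Psi_{j+1}$. By (5.4) and (5.6), the divergence terms differ by at most
$$2K_1\varepsilon\cdot CL^2\gamma+CnLT_j\cdot C2^{-j}L^2\gamma .$$
By (5.5) with $G=B$, the remaining terms differ by at most $2^{1-j}(R_j+H_j)$. Since $2^{-j}T_j=4nK_1\varepsilon$, we obtain a bound independent of $j$:
$$\big|(E_{j+1}-\bar E_{j+1})-(E_j-\bar E_j)\big|\le Cn^2L^3\gamma\varepsilon .$$

At the highest temperature, (5.5) with $G=g$ gives $|E_J-\bar E_J|\le2^{1-J}K\le Cn\varepsilon$. Summing over $j$ and using (5.7) for $j=0$, we find
$$|E_0-F_0(u)|\le Cn^2L^4\gamma\varepsilon\le C\gamma\varepsilon L^5 .$$
Assertion (a) follows with $U=U_0$. For (b), (5.2) together with (5.4)–(5.6) gives
$$\mathcal F(V)\ge E_0-C\varepsilon L^2\cdot CL^2\gamma-3\mathcal N_0\ge F_0(u)-C\gamma\varepsilon L^5.\qquad\square$$

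## 6. THE KENMOCHI CONDITIONS

It remains to remove the dependence on $\|Au\|$. We regularize with the resolvent $J_\lambda:=(I+\lambda A)^{-1}$, to which Lemma 3.1 applies. This resolvent is built from the limit problem, but it does not increase the oscillating energy either. The reason is that it preserves order and mean and commutes with translations; compare Crandall and Tartar [9].

**Lemma 6.1.** *Let $V$ be smooth on $\mathbb T\times\mathbb T$, and let $Y(\cdot,y):=J_\lambda V(\cdot,y)$. Then $Y$ is Lipschitz and $\mathcal F(Y)\le\mathcal F(V)$.*

*Proof.* Lemma 3.1 shows that $Y$ is Lipschitz. Fix $y$ and a coordinate $i$. Put $V^s=V(\cdot+se_i,y+se_i/\varepsilon)$, and define $Y^s$ in the same way. Then $Y^s=J_\lambda V^s$, so $\zeta^s=(Y^s-Y^0)/s$ solves
$$\zeta^s-\lambda\operatorname{div}(M^s\nabla\zeta^s)=\frac{V^s-V^0}{s},\qquad M^s=\int_0^1\varphi''\big((1-r)\nabla Y^0+r\nabla Y^s\big)dr .$$
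The $\zeta^s$ are bounded in $H^1$. Hence $Y^s\to Y^0$ in $H^1$, and $M^s\to M:=\varphi''(\nabla Y^0)$ boundedly and in measure. Passing to the limit gives
$$D_iY=R_yD_iV,\qquad R_y:=(I-\lambda\operatorname{div}M\nabla)^{-1}.$$
The operator $R_y$ acts in $x$ and does not depend on $i$. It is positive, fixes constants, and preserves integrals. By Jensen's inequality, $f(y,DY)\le R_yf(y,DV)$. Integrate in $x$ and $y$. □

**Theorem 6.2.** *Assume* (H), *let $\varepsilon$ be small in terms of $d$ and $K$, and let $w\in\operatorname{Lip}_P$.*

(a) *There is $v\in X$ with*
$$\|v-w\|\le C\varepsilon L^5,\qquad F_\varepsilon(v)\le F_0(w)+C\varepsilon L^5 .$$

(b) *If $V\in W^{1,q}(\mathbb T\times\mathbb T)$ and $\|V-w\|_\infty\le\varepsilon L^2$, there is $u\in\operatorname{Lip}_P$ with*
$$\|u-w\|\le C\varepsilon L^6,\qquad F_0(u)\le\mathcal F(V)+C\varepsilon L^5 .$$

*Proof.* Let $\eta=C\varepsilon L^5$, with the constant of Theorem 5.2. Each $u=J_\lambda w$ belongs to $C^2\cap\operatorname{Lip}_P$ and satisfies $Au=(w-u)/\lambda$. The distance $\|w-J_\lambda w\|$ is continuous in $\lambda$ and tends to zero with $\lambda$.

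(a) Convexity gives $\Phi(w)\ge\Phi(u)+\|w-u\|\,\|Au\|$ for $u=J_\lambda w$. If $\|w-J_1w\|\le\eta$, take $\lambda=1$; then $\|Au\|\le1$. Otherwise choose $\lambda$ with $\|w-u\|=\eta$. In both cases,
$$\|w-u\|\le\eta,\qquad\Phi(u)+\eta\|Au\|\le\Phi(w)+\eta .$$
Now apply Theorem 5.2(a) and Lemma 1.2(b).

(b) Mollify $V$ in both variables, and $w$ with the same kernel in $x$. The hypotheses are preserved, and $\mathcal F$ is continuous on $W^{1,q}$. We may therefore suppose that $V$ is smooth.

The function $Y$ of Lemma 6.1 satisfies $\|Y-J_\lambda w\|_\infty\le\varepsilon L^2$. By that lemma and Theorem 5.2(b), for every $\lambda>0$,
$$\Phi(J_\lambda w)-\mathcal F(V)-\eta-\varepsilon\le\eta\|AJ_\lambda w\|.\tag{6.1}$$
Let $k_0=\lceil\log_2(1/\varepsilon)\rceil$. If $\|w-J_1w\|\le k_0\eta$, then $\|AJ_1w\|\le1$, and $u=J_1w$ has the required properties.

Otherwise put $w_0=w$, and for $1\le k\le k_0$ choose $w_k=J_{\lambda_k}w$ with $\|w-w_k\|=k\eta$. Let $r_k=\Phi(w_k)-\mathcal F(V)-\eta-\varepsilon$. By convexity and (6.1),
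$$r_{k-1}-r_k\ge\langle Aw_k,w-w_k\rangle+\langle Aw_k,w_{k-1}-w\rangle\ge\eta\|Aw_k\|\ge r_k .$$
Thus $r_{k_0}\le2^{-k_0}r_0\le(K+1)\varepsilon$, and we take $u=w_{k_0}$. □

We can now prove the main results. Put $\delta_\varepsilon:=\varepsilon\log^6(1/\varepsilon)$.

**Theorem 6.3.** *Let $N=1$ and let $f$ satisfy* (C). *For every integer $1/\varepsilon\ge3$,*
$$\operatorname{haus}(F_\varepsilon,F_0)\le C\delta_\varepsilon ,$$
*where $C$ depends only on $d$ and $K$.*

*Proof.* By Proposition 2.1 we may suppose that $\varepsilon$ is small. For $j\ge1$, the integrands
$$f^j(y,\xi):=\inf_\zeta\,[f(y,\zeta)+j|\xi-\zeta|^2]$$
satisfy (H) with $q=2$ and with $K+1$ in place of $K$. They increase to $f$. Weak compactness in the cell problem shows that their homogenized integrands increase to $\bar f$. Hence the associated functionals $F_\varepsilon^j$ and $F_0^j$, which are weakly lower semicontinuous on $X$, increase to $F_\varepsilon$ and $F_0$.

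Both $F_\varepsilon$ and $F_0$ have domain $\operatorname{Lip}_P$. Given $w$ in this set, Theorem 6.2(a) provides $v_j$ with
$$\|v_j-w\|\le C\delta_\varepsilon,\qquad F_\varepsilon^j(v_j)\le F_0(w)+C\delta_\varepsilon .$$
A weak cluster point $v$ satisfies the first inequality, and it satisfies the second with each fixed $F_\varepsilon^i$, hence with $F_\varepsilon$. This is one Kenmochi condition. The other follows in the same way from Theorem 6.2(b), applied to the function $V$ that Lemma 1.2(a) associates with $w$. □

**Corollary 6.4.** *Under the hypotheses of Theorem 6.3, the following hold.*

(a) *If $G:X\to\mathbb R$ is $\kappa$-Lipschitz, not necessarily convex, and $\inf(F_0+G)$ is finite, then*
$$|\inf(F_\varepsilon+G)-\inf(F_0+G)|\le C(1+\kappa)\delta_\varepsilon .$$

(b) *For every $\rho\ge0$,*
$$\sup_{\|w\|\le\rho}\big\|(I+\partial F_\varepsilon)^{-1}w-(I+\partial F_0)^{-1}w\big\|\le C\big((1+\rho)\delta_\varepsilon\big)^{1/2}.$$

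*Proof.* Part (a) follows directly from the Kenmochi conditions. In (b), both proximal points lie within $C(1+\rho)$ of $w$. The Kenmochi conditions therefore show that the minima of $F_\varepsilon+\frac12\|\cdot-w\|^2$ and $F_0+\frac12\|\cdot-w\|^2$ differ by at most $C(1+\rho)\delta_\varepsilon$. They also produce a $C(1+\rho)\delta_\varepsilon$-minimizer of the first function within $C\delta_\varepsilon$ of the minimizer of the second. By strong convexity, any two $\eta$-minimizers are at most $\sqrt{8\eta}$ apart. □

By [3, Theorem 5.1], a bound of the same order as in (b) holds for the graph distance $\operatorname{haus}_\rho(\partial F_\varepsilon,\partial F_0)$. We turn to integrands without a constraint.

**Theorem 6.5.** *Let $N=1$, let $f$ satisfy $(\mathrm G_q)$ with $1\le q<\infty$, and let $w$ be $K$-Lipschitz on $\mathbb T$. Put*
$$M_\varepsilon:=\inf_{v\in X}\big[F_\varepsilon(v)+\tfrac12\|v-w\|^2\big],\qquad M_0:=\inf_{u\in X}\big[F_0(u)+\tfrac12\|u-w\|^2\big].$$
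*For every integer $1/\varepsilon\ge3$,*
$$|M_\varepsilon-M_0|\le C\delta_\varepsilon .$$
*If $v$ and $u$ are $\delta_\varepsilon$-minimizers of the respective problems, then $\|v-u\|\le C\delta_\varepsilon^{1/2}$. Here $C$ depends only on $d$, $q$ and $K$.*

*Proof.* Both infima lie in $[0,C]$, so we may suppose that $\varepsilon$ is small. Assume first that $q>1$. Then (H) holds with $P=\sqrt d\,K\mathbb B$ and a constant depending on $d,q,K$.

Each problem has a unique minimizer. The identity $F(v\wedge v')+F(v\vee v')=F(v)+F(v')$, valid for $F_\varepsilon$ and $F_0$, shows that this minimizer depends monotonically on $w$. We compare $w$ with constants and with its translates. Both minimizers then take values in $[\min w,\max w]$. The minimizer $u_0$ of the limit problem is $K$-Lipschitz. The minimizer $v_\varepsilon$ of the other satisfies $|v_\varepsilon(\cdot+\varepsilon e_i)-v_\varepsilon|\le K\varepsilon$.

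Theorem 6.2(a), applied to $u_0$, gives $\tilde v$ with
$$\|\tilde v-u_0\|\le C\delta_\varepsilon,\qquad F_\varepsilon(\tilde v)+\tfrac12\|\tilde v-w\|^2\le M_0+C\delta_\varepsilon .\tag{6.2}$$
Thus $M_\varepsilon\le M_0+C\delta_\varepsilon$.

For the reverse inequality, let $V$ be associated with $v_\varepsilon$ by Lemma 1.2(a). Then $\nabla_xV\in P$, and Jensen's inequality gives
$$\mathcal F(V)+\tfrac12\iint|V-w|^2\le M_\varepsilon+C\varepsilon .\tag{6.3}$$
Let $w_1(x)$ be the least median of $V(x,\cdot)$. Then $w_1\in\operatorname{Lip}_P$. For $s\ge0$ put
$$A_s=\{|V-w_1|>s\},\qquad\theta(s)=\iint(|V-w_1|-s)_+ .$$Poincaré's inequality in $y$, the identity $\nabla_yV=\varepsilon(DV-\nabla_xV)$, and (H) give
$$\theta(s)\le C\varepsilon\Big(\iint_{A_s}f(y,DV)+|A_s|\Big).$$
In particular $\theta(0)\le C\varepsilon$. Moreover, the truncation $V_s$ of $V$ between $w_1-s$ and $w_1+s$ satisfies
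$$\mathcal F(V_s)-\mathcal F(V)\le C_1|A_s|-\frac{\theta(s)}{C_1\varepsilon}.$$

We have $\theta'=-|A_s|$ almost everywhere. As long as the right side above exceeds $\varepsilon$, the function $\theta+C_1\varepsilon^2$ therefore decays exponentially, at rate at least $1/(C_1^2\varepsilon)$. It starts below $C\varepsilon$ and never falls below $C_1\varepsilon^2$. Hence some $s\le C\varepsilon L\le\varepsilon L^2$ satisfies $\mathcal F(V_s)\le\mathcal F(V)+\varepsilon$.

Theorem 6.2(b), applied to $V_s$ and $w_1$, yields $\tilde u$ with
$$\|\tilde u-w_1\|\le C\delta_\varepsilon,\qquad F_0(\tilde u)\le\mathcal F(V)+C\delta_\varepsilon .$$
Also $\|w_1-w\|^2\le\iint|V-w|^2+C\theta(0)$. With (6.3), this gives $M_0\le M_\varepsilon+C\delta_\varepsilon$. The function $\tilde v$ of (6.2) is therefore a $C\delta_\varepsilon$-minimizer, and strong convexity proves the last assertion.

For $q=1$, apply the above to $f+\kappa|\xi|^2$ with $0<\kappa\le1$. The argument used only the constants in (H), and these are uniform in $\kappa$. By density of smooth functions, in the cell problem as well as in the two minimization problems, the infima converge to $M_\varepsilon$ and $M_0$ as $\kappa\downarrow0$. For small $\kappa$, the minimizers are thus $\delta_\varepsilon$-minimizers of the original problems, and both assertions follow. □

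**Remark 6.6.** By Example 2.3, the power of $\varepsilon$ in Theorem 6.3 is optimal. By Example 2.2, the hypothesis $N=1$ cannot be removed when $d\ge2$. We have not determined whether a logarithm is necessary. The square roots in Corollary 6.4 and Theorem 6.5 are not claimed to be optimal; for linear uniformly elliptic problems the solutions converge at rate $\varepsilon$ [4, 18]. Boundary value problems, and the full $\rho$-epi-distance under $(\mathrm G_q)$ with no Lipschitz restriction, are not covered by these results.
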